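# A short proof of the convergence of the implicit and relaxed Krasnoselskii-Mann process in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of May and Rabaoui on the semi-implicit Krasnoselskii-Mann process, for a nonexpansive self-mapping of a closed convex subset of a Hilbert space that has a fixed point. Under a divergence condition on the steps, the theorem asserts weak convergence, monotonicity of the residual and two rate estimates. Our proof uses the order of four points on a segment, and it gives the estimates with weights at least as large as the original ones. It also yields stability under errors that satisfy a weighted summability condition.

**Keywords:** nonexpansive mapping, Krasnoselskii-Mann process, implicit midpoint rule, weak convergence

**MSC 2020 classification:** 47H09, 47J25, 47J26

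## 1 Introduction and main results

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and the following hypotheses are in force:

**(H1)** The set $C\subset\mathcal H$ is nonempty, closed and convex.

**(H2)** The mapping $T:C\to C$ satisfies $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.

**(H3)** The set $\mathrm{Fix}(T)$ of its fixed points is not empty.

We write $r(x):=\|x-Tx\|$ for the residual at $x\in C$.

A classical way to approximate a fixed point is the process of Krasnoselskii [7] and Mann [8],
$$x_{n+1}=(1-t_n)x_n+t_nTx_n,\qquad t_n\in[0,1].$$
It converges weakly to a fixed point when $\sum t_n(1-t_n)=\infty$; see Groetsch [6] and Reich [12]. Alghamdi, Alghamdi, Shahzad and Xu [1] proposed evaluating $T$ at the midpoint of $x_n$ and $x_{n+1}$, and obtained weak convergence when $\liminf t_n>0$. Xu [13] proved it for the same rule when $\sum t_n(1-t_n)=\infty$. He then asked about the process
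$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-\lambda)x_n+\lambda x_{n+1}\big),\qquad n\ge0,\tag{1.1}$$
with an arbitrary $\lambda\in[0,1]$. This process is well defined whenever $t_n\in[0,1]$ and $\lambda t_n<1$, because
$$\Psi_n(u):=(1-t_n)x_n+t_nT\big((1-\lambda)x_n+\lambda u\big)\tag{1.2}$$
is then a contraction of $C$ with constant $\lambda t_n$. May and Rabaoui settled Xu's question as follows.

**Theorem 1** ([10, Theorem 5]). *Let $\lambda\in[0,1]$ and $\{t_n\}\subset[0,1)$, and suppose that*
$$\Gamma_n^\lambda:=\sum_{k=0}^n\frac{t_k(1-t_k)}{(1-\lambda t_k)^2}\longrightarrow\infty .$$
*For each $x_0\in C$, the iterates (1.1) converge weakly to a point of $\mathrm{Fix}(T)$, the sequence $\{r(x_n)\}$ is nonincreasing, and*
$$\Gamma_n^\lambda\, r(x_{n+1})^2\le \mathrm{dist}(x_0,\mathrm{Fix}(T))^2,\qquad \lim_{n\to\infty}\Gamma_n^\lambda\, r(x_{n+1})^2=0 .$$

The aim of this note is a simpler proof of Theorem 1. The argument produces the weights
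$$w_n:=\frac{t_n(1-t_n+\lambda t_n)}{(1-\lambda t_n)^2},\qquad W_n:=\sum_{k=0}^n w_k,$$
so we state our first main result with them. Since $W_n\ge\Gamma_n^\lambda$, it contains every assertion of Theorem 1.

**Theorem 2.** *Assume (H1)–(H3). Let $\lambda\in[0,1]$ and $\{t_n\}\subset[0,1]$ satisfy $\lambda t_n<1$ for all $n$, and suppose that $W_n\to\infty$. For each $x_0\in C$, the iterates (1.1) converge weakly to a point of $\mathrm{Fix}(T)$, the sequence $\{r(x_n)\}$ is nonincreasing, and*
$$W_n\, r(x_{n+1})^2\le \mathrm{dist}(x_0,\mathrm{Fix}(T))^2\quad\text{for all } n\ge0,\tag{1.3}$$
$$\lim_{n\to\infty}W_n\, r(x_{n+1})^2=0.\tag{1.4}$$

Our second main result likewise contains the stability theorem [10, Theorem 6].

**Theorem 3.** *Keep the assumptions of Theorem 2. Let $\{x_n\}\subset C$ satisfy*
$$\|x_{n+1}-\Psi_n(x_{n+1})\|\le e_n\quad\text{for all }n\ge 0,\qquad \sum_{n=0}^\infty\frac{e_n}{1-\lambda t_n}<\infty,$$
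*with $\Psi_n$ given by (1.2). Then $\{x_n\}$ converges weakly to a point of $\mathrm{Fix}(T)$.*

**Remark 1** (What is simplified). The only earlier proof of Theorem 1 known to us is the one in [10]. It controls the residual through three separate chains of estimates. Here they are replaced by the single line (2.2). The left half of that line appears in [10], and the right half, multiplied by $t_n$, is inequality (2.20) of that paper. Our observation is that both halves can be read off one segment and that they meet in the same number. Monotonicity is then immediate, and the longest chain, (2.19) in [10], is not needed.

The same segment gives the decrease of the distance to a fixed point by expanding two squares. This removes the convexity estimate used in [10], and with it a loss in the weights.

**Remark 2** (What is classical). Expanding a square along the direction of the step is the usual calculation for proximal iterations [3], of which the case $\lambda=1$ is an instance. The passage from monotonicity and summability to a little-$o$ rate is standard; see [5, Lemma 3], [9] and [10]. Step 3 below is Opial's argument [11]. It is written out in full, in place of the two lemmas that [10] quotes from [2]. Section 3 follows the quasi-Fejér method [4].

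Apart from Banach's contraction principle, we use only two facts without proof: a bounded sequence in $\mathcal H$ has a weakly convergent subsequence, and a closed convex set is weakly closed.

Theorems 2 and 3 are proved in Sections 2 and 3. Section 4 draws a consequence for the choice of the steps when $\lambda>0$.

## 2 Proof of the first main result

**Step 1: one iteration.** Fix $n$ and write
$$x=x_n,\quad x^+=x_{n+1},\quad t=t_n,\quad s=\lambda t,\quad y=(1-\lambda)x+\lambda x^+,\quad d=Ty-x.$$
By (1.1),
$$y=x+sd,\qquad x^+=x+td,\qquad Ty=x+d,\qquad 0\le s\le t\le1.\tag{2.1}$$
Thus $x,\ y,\ x^+,\ Ty$ lie on a segment in this order, and
$$r(x^+)\le\|x^+-Ty\|+\|y-x^+\|=(1-s)\|d\|=\|x-Ty\|-\|y-x\|\le r(x).\tag{2.2}$$
Each of the two inequalities is the triangle inequality combined with (H2). Hence $\{r(x_n)\}$ is nonincreasing.

Let $q\in\mathrm{Fix}(T)$. By (H2) and (2.1),
$$0\ge\|Ty-q\|^2-\|y-q\|^2=(1-s)\big(2\langle x-q,d\rangle+(1+s)\|d\|^2\big).$$
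As $s<1$, this says that $-2\langle x-q,d\rangle\ge(1+s)\|d\|^2$. Therefore
$$\|x-q\|^2-\|x^+-q\|^2=-2t\langle x-q,d\rangle-t^2\|d\|^2\ge t(1+s-t)\|d\|^2\ge w_n\,r(x^+)^2,\tag{2.3}$$
where the last inequality uses $\|d\|\ge r(x^+)/(1-s)$ from (2.2).

**Step 2: the rates.** By (2.3), the sequence $\{\|x_n-q\|^2\}$ is nonincreasing. Call its limit $\ell(q)$, and put $W_{-1}=0$. Summing (2.3) and using the monotonicity of the residual, we obtain, for $0\le m\le n$,
$$(W_n-W_{m-1})\,r(x_{n+1})^2\le\sum_{k=m}^n w_k\,r(x_{k+1})^2\le\|x_m-q\|^2-\ell(q).$$
Taking $m=0$ and the infimum over $q$ gives (1.3). In particular $r(x_n)\to0$. For fixed $m$, the same inequality therefore yields
$$\limsup_{n\to\infty}W_n\,r(x_{n+1})^2\le\|x_m-q\|^2-\ell(q).$$
Letting $m\to\infty$ proves (1.4).

**Step 3: weak convergence.** From now on we use only the following two properties of the sequence:
$$r(x_n)\to0,\qquad \ell(q)=\lim_{n\to\infty}\|x_n-q\|^2\ \text{ exists in }\mathbb R\text{ for each }q\in\mathrm{Fix}(T).\tag{2.4}$$
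By (H3) and (2.4), $\{x_n\}$ is bounded, so it has weakly convergent subsequences. Let $x_{n_k}\rightharpoonup p$ be any of them. Then $p\in C$ and, for every $u\in\mathcal H$,
$$\|x_{n_k}-u\|^2-\|x_{n_k}-p\|^2=\|p-u\|^2+2\langle x_{n_k}-p,\,p-u\rangle\longrightarrow\|p-u\|^2.\tag{2.5}$$
For $u=Tp$ this limit is at most $0$, because $\|x_{n_k}-Tp\|\le\|x_{n_k}-p\|+r(x_{n_k})$ and $\{x_n\}$ is bounded. Hence $Tp=p$.

If $p'$ is the weak limit of another subsequence, it is also a fixed point, and (2.5) with $u=p'$ gives $\ell(p')-\ell(p)=\|p-p'\|^2$. Exchanging $p$ and $p'$ changes the sign of the left side only, so $p=p'$. All weakly convergent subsequences of the bounded sequence $\{x_n\}$ thus have the limit $p$, and therefore $x_n\rightharpoonup p$. ∎

## 3 Proof of the second main result

Put $\delta_n=e_n/(1-\lambda t_n)$. Let $z_n\in C$ be the fixed point of $\Psi_n$, that is, the result of one exact step from $x_n$. Then
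$$\|x_{n+1}-z_n\|\le e_n+\|\Psi_n(x_{n+1})-\Psi_n(z_n)\|\le e_n+\lambda t_n\|x_{n+1}-z_n\|,$$
so $\|x_{n+1}-z_n\|\le\delta_n$.

Fix $q\in\mathrm{Fix}(T)$. Inequalities (2.2) and (2.3) hold with $x=x_n$ and $x^+=z_n$. Since $r$ is $2$-Lipschitz, they give
$$\|x_{n+1}-q\|-\delta_n\le\|z_n-q\|\le\|x_n-q\|,\qquad r(x_{n+1})-2\delta_n\le r(z_n)\le r(x_n).\tag{3.1}$$
The nonnegative sequences $\|x_n-q\|+\sum_{k\ge n}\delta_k$ and $r(x_n)+2\sum_{k\ge n}\delta_k$ are therefore nonincreasing. It follows that $\{\|x_n-q\|\}$ converges, and that $\{r(x_n)\}$ and $\{r(z_n)\}$ have a common limit $\rho$.

With $M=\sup_n\|x_n-q\|$, inequalities (2.3) and (3.1) imply
$$w_n\,r(z_n)^2\le 2M\big(\|x_n-q\|-\|z_n-q\|\big)\le2M\big(\|x_n-q\|-\|x_{n+1}-q\|+\delta_n\big).$$
The right side has bounded partial sums, whereas $\sum w_n=\infty$. Hence $\rho=0$. So (2.4) holds, and Step 3 of Section 2 completes the proof. ∎

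## 4 Application to the choice of the steps

For $\lambda>0$, the weights $w_n$ identify exactly which sequences in $[0,1)$ guarantee convergence.

**Proposition 1.** *Let $\lambda\in(0,1]$ and $\{t_n\}\subset[0,1)$. The following are equivalent:*

(a) $\sum t_n=\infty$.

(b) *For all $\mathcal H$, $C$, $T$ satisfying (H1)–(H3) and all $x_0\in C$, the iterates (1.1) converge weakly to a fixed point of $T$.*

*Proof.* Since $1-t_n+\lambda t_n\ge\lambda$, we have $w_n\ge\lambda t_n$. So (a) implies (b) by Theorem 2.

If (a) fails, take $C=\mathcal H=\mathbb R$, $T=0$ and $x_0=1$. Then $x_n=\prod_{k<n}(1-t_k)$ has a positive limit, while $\mathrm{Fix}(T)=\{0\}$. ∎

**Remark 3.** For $0<\lambda<1$, the steps $t_n=1-(n+1)^{-2}$ satisfy (a), but $\Gamma_n^\lambda$ stays bounded. The divergence condition of Theorem 2 is thus strictly weaker than that of Theorem 1 for these values of $\lambda$.

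## 5 Conclusion

In each step of (1.1), the current iterate, the point where $T$ is evaluated, the next iterate and the value of $T$ lie in order on one segment. Comparing lengths on this segment gives (2.2), and expanding squared distances along it gives (2.3). These two inequalities, followed by a summation and Opial's argument, prove the theorem of May and Rabaoui in full. They also give its stability under the errors allowed in Theorem 3.
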